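# A Littlewood–Offord Theorem for Activation Regions, and Excitation of Step and ReLU Networks in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned about a single hidden-layer network when all that is known about the input trajectory is the fraction $p$ of activation regions that it visits. We assume throughout that the $N\ge n$ hyperplanes of the network are in general position in $\mathbb R^n$. Our main result is that a step network with nonzero output weights takes any given value on at most an $O(\log n/\sqrt n)$ fraction of its regions, whatever $N$ is. This is optimal up to the logarithm. Consequently, if the trajectory spends a minimum time in each visited region during every time window, the gradient estimator recovers all but $O((N/n)p^{-2}\log^2(2/p))$ output weights. For ReLU networks, with a bounded trajectory and a rank condition in each visited region, the number is $O((N/n)\log(2/p))$. For step networks with every region visited, we determine the worst-case excitation level within a factor $1+2/n$.

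## I. Introduction

Estimating $\theta\in\mathbb R^N$ from measurements of $\theta^\top\phi(x_t)$ by gradient descent gives the error dynamics
$$\dot{\tilde\theta}_t=-\Gamma\,\phi(x_t)\phi(x_t)^\top\tilde\theta_t, \tag{1}$$
where $\Gamma$ is symmetric positive definite. For bounded regressors, uniform asymptotic stability of (1) is equivalent to persistency of excitation [1], [2]. Checkable conditions for it are known in terms of spectral lines for linear systems [3], and of visits to centers for radial basis functions [4].

Lekang and Lamperski [5] gave conditions for step and ReLU networks. Their trajectory must cross every hyperplane of the network, one at a time. Two consecutive regions then differ in a single neuron, and comparing them isolates its weight. This comparison is lost when the state is sampled, when it jumps, or when some measurements are unavailable. A signal can visit half of all regions without visiting two adjacent ones. We therefore drop adjacency and ask how much the *number* of visited regions guarantees.

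For steps, this asks on how many regions a sum $\sum_i v_i\phi_i$ can be constant. When $N=n$, every activation pattern occurs and the question is the Littlewood–Offord problem. For nonzero $v_i$, Littlewood and Offord [6] bounded the fraction by $O(\log n/\sqrt n)$, and Erdős [7] removed the logarithm. Extensions such as [8], [9] change the function but keep the signs independent, and [10] uses the classical bound to count regions. When $N$ is much larger than $n$, the patterns form a tiny subset of the cube and their coordinates are strongly dependent.

Two special cases belong to discrete geometry. With equal weights, one counts the regions at one level of an arrangement. The classical $k$-set bounds [11, Ch. 11] concern fixed dimension and consistently oriented half-spaces. Streltsova and Wagner [12] treat arbitrary orientations, for which all *vertices* can lie on one or two levels, and prove their main inequalities on the two-dimensional sphere. The imbalance between regions with an even and an odd number of active half-spaces is studied in [13], [14]. In neither case do we know of an earlier bound on the fraction of regions that tends to zero with $n$, uniformly in $N$.

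Our primary contribution is such a bound for arbitrary weights and arbitrary arrangements in general position. We derive from it an excitation inequality that holds modulo sparse vectors. We also treat ReLU networks, and we bound the excitation level of a step network when every region is visited. Unlike Gram matrix estimates for a fixed input distribution, such as [15], these bounds do not involve the separation between neurons.

Section II fixes notation and Section III describes the setting. Section IV states the results, Section V shows how close they are to optimal, and Section VI concludes. The theorems are proved in the appendices.

## II. Notation

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf i$ for the imaginary unit. We set $\operatorname{sgn}0=0$ and
$$r_k=\sum_{j=0}^k\binom Nj .$$
The distance from $v\in\mathbb R^N$ to the set of vectors with at most $u$ nonzero entries is $\operatorname{dist}_u(v)$. For $J\subset[N]$, the matrix $W_J$ has columns $w_i$, $i\in J$, in increasing order of $i$. We abbreviate $J\cup\{i\}$ and $J\setminus\{i\}$ to $J+i$ and $J-i$. Time is written as a subscript.

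## III. Setup

### A. Activation Functions

Let $N\ge n\ge1$, let $\ell_i(x)=w_i^\top x+b_i$ for $x\in\mathbb R^n$, and let $\phi_i(x)=\sigma(\ell_i(x))$ for $i\in[N]$. The activation is either the step $\sigma(y)=\mathbb 1[y>0]$ or the ReLU $\sigma(y)=\max(y,0)$.

### B. Activation Geometry

The network is in *general position* if any $n$ of the $w_i$ are linearly independent and no $n+1$ of the hyperplanes $\ell_i=0$ share a point. This holds almost surely when the weights and biases have a joint density. It implies that any $n+1$ or fewer of the vectors $\bar w_i=(w_i,b_i)$ are linearly independent.

The *activation regions* are the connected components of the complement of the hyperplanes. They form a set $\mathcal R$ of size $r_n$. Let $s(x)$ be the vector with entries $\operatorname{sgn}\ell_i(x)$. It has a constant value $s(R)$ on each region $R$, whose active set is $S_R=\{i:s_i(R)=1\}$. For steps, $\phi$ is also constant on $R$, with $\phi_i(R)=(1+s_i(R))/2$.

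For $|J|\le n$, the flat $L_J=\{x:\ell_i(x)=0\ \forall i\in J\}$ has dimension $n-|J|$. If $|B|=n$, then $L_B$ is a *vertex* $x_B$. If $|J|=n-1$, then $L_J$ is a line, with direction $\xi_J$ defined by $w^\top\xi_J=\det[w\ \ W_J]$ for all $w$.

### C. Persistency of Excitation

The regressor is *persistently exciting* if there are $\alpha_1,\alpha_2,T>0$ such that, for all $v$ and all $\tau\ge0$,
$$\alpha_1\|v\|^2\le\int_\tau^{\tau+T}(v^\top\phi(x_t))^2dt\le\alpha_2\|v\|^2 .$$

Let $\mathcal V\subset\mathcal R$ be nonempty, and put $p=|\mathcal V|/r_n$. A measurable signal $x_t$ *dwells in* $\mathcal V$ if, for some $\delta,T>0$,
$$\int_\tau^{\tau+T}\mathbb 1[x_t\in R]\,dt\ge\delta\qquad\forall\tau\ge0,\ R\in\mathcal V. \tag{2}$$
It *dwells with full rank* if, with $\bar x_t=(x_t,1)$,
$$\int_\tau^{\tau+T}\mathbb 1[x_t\in R]\,\bar x_t\bar x_t^\top dt\succeq\delta I_{n+1}\qquad\forall\tau\ge0,\ R\in\mathcal V. \tag{3}$$
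Condition (3) plays the role of the rank condition in [5, Theorem 2]. The signal need not be continuous, and it may visit other regions too.

Let $\mathcal N$ be the space of all $v$ such that $v^\top\phi$ vanishes identically on each region of $\mathcal V$. The set of *unresolved weights* is
$$U=\{i:\ v_i\neq0\text{ for some }v\in\mathcal N\}.$$
A real vector space is not a finite union of proper subspaces, so some $v\in\mathcal N$ has support exactly $U$.

## IV. Theoretical Results

### A. Main Results

The first theorem bounds the characteristic function of the sign vector of a random region.

**Theorem 1.** *For a network in general position and any $a\in\mathbb R^N$,*
$$\Big|\frac1{r_n}\sum_{R\in\mathcal R}e^{\mathbf i\,a^\top s(R)}\Big|^2\ \sum_{i=1}^N\sin^2a_i\ \le\ \frac{4N}{n}.$$

*Proof.* See Appendix I.

Taking every $a_i=\pi/2$ shows that the numbers of regions with even and odd $|S_R|$ differ by at most $2r_n/\sqrt n$.

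**Theorem 2.** *Consider a step network in general position. For $v\ne0$ and $\varepsilon>0$, put*
$$D=\frac nN\sum_{i=1}^N\min(1,v_i^2/\varepsilon^2).$$
*Let $X=v^\top\phi(R)$ with $R$ uniform on $\mathcal R$, and let $X'$ be an independent copy. Then*
$$\sup_y\Pr(|X-y|\le\varepsilon)\le\frac{48\ln(e+\sqrt D)}{\sqrt D},\qquad \Pr(|X-X'|\le\varepsilon)\le\frac{96}{\sqrt D}.$$
*In particular, both bounds hold with $D=n$ if every $|v_i|\ge\varepsilon$.*

*Proof.* See Appendix I.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider a step network in general position and a signal satisfying (2). Put*
$$u=\Big\lceil C\,\frac Nn\,\frac{\ln^2(2/p)}{p^2}\Big\rceil .$$
*Then, for all $v$ and all $\tau\ge0$,*
$$\int_\tau^{\tau+T}(v^\top\phi(x_t))^2dt\ \ge\ \frac{\delta|\mathcal V|}{2u}\operatorname{dist}_u(v)^2. \tag{4}$$
*Moreover $|U|<u$, and every solution of (1) satisfies $\tilde\theta_{t,i}\to0$ for all $i\notin U$. If $p>1/2$, then also $|U|\le 8N/(n(2p-1)^2)$.*

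*Proof.* See Appendix II.

**Theorem 4.** *Consider a ReLU network in general position and a bounded signal satisfying (3). Then*
$$|U|\le\frac{4N}{n}\ln\frac2{p^2},$$
*and every solution of (1) satisfies $\tilde\theta_{t,i}\to0$ for all $i\notin U$. If in addition $4N\ln(2/p^2)<n(n+2)$ and each neuron is active on some region of $\mathcal V$, then $\phi(x_t)$ is persistently exciting.*

*Proof.* See Appendix II.

**Theorem 5.** *Every step network in general position satisfies*
$$\sum_{R\in\mathcal R}\phi(R)\phi(R)^\top\succeq\frac{r_{n-1}}4I_N. \tag{5}$$
*Hence (2) with $\mathcal V=\mathcal R$ gives persistency of excitation with $\alpha_1=\delta r_{n-1}/4$ and $\alpha_2=NT$.*

*Proof.* See Appendix III, which establishes the identity
$$\begin{aligned}\sum_{R}(v_0+v^\top s(R))^2={}&r_{n-1}(v_0^2+\|v\|^2)+\sum_{|B|=n}(v_0+v^\top s(x_B))^2\\&+\sum_{|J|=n-1}\Big(\sum_i v_i\operatorname{sgn}w_i^\top\xi_J\Big)^2\end{aligned} \tag{6}$$
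for all $v_0\in\mathbb R$ and $v\in\mathbb R^N$.

### B. Proof Sketch

The main step is Theorem 1. Fix a direction $c$, and label each region on which $c^\top x$ is bounded below by its lowest vertex $x_B$. The signs of the region outside $B$ are those of $x_B$. Its signs inside $B$ are those of the coefficients of $c$ in the basis $W_B$. Each term of the exponential sum therefore factors as $g(B)h(B)$.

A signed sum of $g$ over the sets $B$ containing a given $(n-1)$-set telescopes, because a line of the arrangement crosses the other hyperplanes one at a time. A signed sum of $h$ over the sets $B$ inside a given $(n+1)$-set also telescopes, along a line of representations of $c$. An identity from exterior algebra shows that two such functions are nearly orthogonal.

### C. The Role of General Position

It would not suffice to assume that the hyperplanes are distinct, as in [5]. For parallel, equally oriented hyperplanes with alternating weights $\pm1$, a step network takes only two values in any dimension.

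## V. Worst-Case Examples

### A. Setup

We use the classical cyclic arrangement with alternating weights (compare [12, Example 8]). Let $w_i=(1,i,\dots,i^{n-1})$ and $b_i=i^n$. Then $\ell_i(x)=P_x(i)$, where $P_x$ is the monic polynomial of degree $n$ with lower coefficients $x$. General position follows from the Vandermonde determinant.

Here $\ell_i(x_B)=\prod_{j\in B}(i-j)$, and $w_i^\top\xi_J$ is a constant multiple of $\prod_{j\in J}(i-j)$. For any $J\subset[N]$, the signs of $(-1)^i\prod_{j\in J}(i-j)$ alternate as $i$ runs through $[N]\setminus J$.

Fix $m\in[N]$, and let $v_i=(-1)^i$ for $i\le m$ and $v_i=0$ otherwise. With $v_0=0$, each square in the last two sums of (6) is at most one. Thus
$$\sum_R(v^\top s(R))^2\le m\,r_{n-1}+\binom Nn+\binom N{n-1}. \tag{7}$$

### B. Step Activations

*Theorem 5 is optimal within a factor $1+2/n$.* Let $N\ge2$, and let $m$ be the largest even number in $[N]$. Then $v^\top\phi=v^\top s/2$ on every region, and
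$$\binom Nn+\binom N{n-1}=\frac{N+1}n\binom N{n-1}\le\frac{2m}n\,r_{n-1}.$$
By (7), the matrix in (5) has an eigenvalue of at most $(1+2/n)r_{n-1}/4$.

*The first bound of Theorem 2 is optimal up to the logarithm, and the second up to a constant, for $D\ge1$.* Take any $m$ and $\varepsilon=1$, so that $D=mn/N$. Comparing consecutive binomial coefficients gives
$$r_{n-1}/r_n\le\min\big(1,\,n/(N-n+1)\big)\le2n/N .$$
By (7), $Y=v^\top s(R)$ has second moment at most $\eta^2:=1+2D$. Hence $|Y|<2\eta$ with probability at least $3/4$. Since $Y$ is an integer of fixed parity, it takes at most $3\eta$ values in that range. As $X$ is an affine function of $Y$,
$$\max_y\Pr(X=y)\ge\frac1{4\sqrt{1+2D}},\qquad\Pr(X=X')\ge\frac3{16\sqrt{1+2D}}. \tag{8}$$

*The order $N/(np^2)$ in Theorem 3 is attained.* Given $0<p_0\le1/12$, let
$$m=\min\big(N-1,\lfloor N/(256\,np_0^2)\rfloor\big),$$
and suppose $m\ge1$. By (8), some level set $\{X=y\}$ contains at least a fraction $2p_0$ of the regions. After negating $\ell_N$ if necessary, neuron $N$ is active on at least half of these. Let them form $\mathcal V$, and change $v_N$ from $0$ to $-y$. Then $v\in\mathcal N$, so $p\ge p_0$ and $|U|\ge m$.

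### C. ReLU Activations

*The order $(N/n)\ln(1/p)$ in Theorem 4 is attained.* Let $N\ge2n$ and $1\le m\le N/4$, and negate the last $m$ functions $\ell_i$. For $J\subset[N-m]$ with $|J|\le n$, the polynomials
$$t^{\,n-|J|}\prod_{j\in J}(t-j-\tfrac12)$$
lie in distinct regions, and the last $m$ neurons are inactive on all of them. Let these regions form $\mathcal V$. Then $|U|\ge m$, while
$$p\ge\min_{k\le n}\binom{N-m}k\Big/\binom Nk\ge(1-2m/N)^n\ge e^{-4mn/N}.$$

## VI. Conclusion

For networks in general position, dwelling in any fixed fraction of the activation regions (with full rank, for ReLUs) resolves all but $O(N/n)$ output weights. No adjacency between the regions is needed.

We have not determined whether the logarithm in Theorem 2 can be removed, as it can when $N=n$. The constants are not optimized, and our proof gives $C=1200^2$. The bounds are therefore informative in high dimension, where the number of regions is very large. They describe what a set of measurements determines and are not a method for designing short experiments.

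## Appendix I. Proofs of Theorems 1 and 2

### A. Three Lemmas

Lemma 1 is the standard count of regions by lowest vertices [11, Ch. 6]. Lemma 2 is the anticommutation relation between exterior and interior multiplication, written in coordinates. Lemma 3 uses the single crossings of [5], and is related to the alternation argument in Lovász's lemma on halving lines [11, Ch. 11].

Fix $c\in\mathbb R^n$ outside the span of every $n-1$ of the $w_i$. For $|B|=n$, write $c=\sum_{i\in B}\lambda_i^Bw_i$. Every $\lambda^B_i$ is nonzero. The functions $\ell_i$, $i\in B$, are affine coordinates centered at $x_B$, so there is a region $R_B$ with
$$s_i(R_B)=\operatorname{sgn}\lambda_i^B\quad(i\in B),\qquad s_i(R_B)=s_i(x_B)\quad(i\notin B).$$

**Lemma 1.** *The map $B\mapsto R_B$ is injective. For large $M$, the regions not of the form $R_B$ are exactly those meeting $E=\{x:c^\top x=-M\}$. If $n\ge2$, the restrictions of the $\ell_i$ to $E$ are in general position. If $n=1$, exactly one region meets $E$.*

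*Proof.* On the closure of $R_B$ we have
$$c^\top(x-x_B)=\sum_{i\in B}\lambda_i^B\ell_i(x)\ge0,$$
with equality only at $x_B$. So $R_B$ determines $x_B$, and hence $B$.

Suppose $c^\top x$ is bounded below on a region $R$. Its closure is a polyhedron containing no line, so the minimum is attained at some vertex $x_B$. Near $x_B$, the region is an orthant in the coordinates $\ell_i$, $i\in B$. Minimality then forces $R=R_B$.

For large $M$, every other region meets $E$ by convexity, and $c^\top x_B>-M$ for all $B$. Thus $E$ misses every $R_B$ and every vertex. Finally, any $n-1$ of the $w_i$ together with $c$ are independent, so the restricted hyperplanes are in general position. ∎

Let $\kappa(i,J)=(-1)^{|\{j\in J:\,j<i\}|}$ and fix $z\in\mathbb R^N$. For a complex function $g$ on the $n$-subsets of $[N]$, and for $|J|=n-1$ and $|K|=n+1$, define
$$g^-(J)=\sum_{i\notin J}\kappa(i,J)\,z_i\,g(J+i),\qquad g^+(K)=\sum_{i\in K}\kappa(i,K)\,z_i\,g(K-i).$$

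**Lemma 2.** *For any two such functions $g$ and $h$,*
$$\|z\|^2\sum_Bg(B)h(B)=\sum_Jg^-(J)h^-(J)+\sum_Kg^+(K)h^+(K).$$

*Proof.* We compute the coefficient of $g(B)h(B')$ on the right. If $B=B'$, it is $\sum_{i\in B}z_i^2+\sum_{i\notin B}z_i^2$. If $B=J+i$ and $B'=J+j$ with $i\ne j$, put $K=B\cup B'$. The coefficient is
$$z_iz_j\big[\kappa(i,J)\kappa(j,J)+\kappa(i,K)\kappa(j,K)\big].$$
This vanishes, because passing from $J$ to $K$ changes the sign $\kappa$ only for the larger of $i,j$. No other pairs $B,B'$ occur. ∎

**Lemma 3.** *Let $y_i$ be finitely many nonconstant affine functions on $\mathbb R$, with distinct zeros $t_i$ and slopes of sign $\gamma_i$. For real $a_i$, put $F(t)=\exp(\mathbf i\sum_ka_k\operatorname{sgn}y_k(t))$. Then*
$$\Big|\sum_i\gamma_i\sin(a_i)F(t_i)\Big|\le1.$$

*Proof.* The function $F$ is constant between zeros, and
$$F(t_i^+)-F(t_i^-)=2\mathbf i\,\gamma_i\sin(a_i)F(t_i).$$
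These jumps sum to $F(+\infty)-F(-\infty)$, which has modulus at most $2$. ∎

### B. Proof of Theorem 1

Let $z_i=\sin a_i$. We may assume $z\neq0$. Put $\chi(B)=\operatorname{sgn}\det W_B$ and
$$g(B)=\chi(B)\exp\Big(\mathbf i\sum_{k\notin B}a_ks_k(x_B)\Big),\qquad h(B)=\chi(B)\exp\Big(\mathbf i\sum_{k\in B}a_k\operatorname{sgn}\lambda_k^B\Big).$$
Then $g(B)h(B)=e^{\mathbf i a^\top s(R_B)}$.

Fix $J$ with $|J|=n-1$, and traverse $L_J$ in the direction $\xi_J$. For $i\notin J$, the function $\ell_i$ has slope $\det[w_i\ \ W_J]$, whose sign is $\kappa(i,J)\chi(J+i)$. It vanishes at $x_{J+i}$, and these points are distinct. Lemma 3 gives
$$|g^-(J)|\le1. \tag{9}$$

Next fix $K$ with $|K|=n+1$. The solutions $\lambda\in\mathbb R^K$ of $\sum_{i\in K}\lambda_iw_i=c$ form a line. By Cramer's rule, it has a direction vector with entries $\kappa(i,K)\det W_{K-i}$. So the coordinate $\lambda_i$ has a slope of sign $\kappa(i,K)\chi(K-i)$. At its zero, the other coordinates equal $\lambda_k^{K-i}\neq0$, so the zeros are distinct. Lemma 3 gives
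$$|h^+(K)|\le1. \tag{10}$$

Apply Lemma 2 to the pairs $(g,\bar g)$ and $(h,\bar h)$. This shows that $\sum_K|g^+(K)|^2$ and $\sum_J|h^-(J)|^2$ are each at most $\|z\|^2\binom Nn$. Now apply it to $(g,h)$, and use (9), (10) and the Cauchy–Schwarz inequality:
$$\|z\|^2\Big|\sum_Bg(B)h(B)\Big|\le\sum_J|h^-(J)|+\sum_K|g^+(K)|\le\|z\|\,(q_{n-1}+q_n),$$
where $q_k=\big[\binom Nk\binom N{k+1}\big]^{1/2}$.

By Lemma 1, the sign vectors of the remaining regions are those of $N$ hyperplanes in general position in dimension $n-1$. Repeat the argument in dimensions $n-1,\dots,1$. One region is left at the end, and its term has modulus $1\le q_0/\|z\|$. Summing gives
$$\|z\|\,\Big|\sum_Re^{\mathbf i a^\top s(R)}\Big|\le2\sum_{k=0}^nq_k\le2\sqrt{r_nr_{n+1}}.$$
Finally,
$$r_{n+1}=r_n+\frac{N-n}{n+1}\binom Nn\le\frac{N+1}{n+1}\,r_n\le\frac Nn\,r_n,$$
which proves the theorem. ∎

### C. Proof of Theorem 2

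We pass from characteristic functions to concentration by the method of Esseen and Halász [16], [17]. Rescale so that $\varepsilon=1$. Put
$$\psi(\omega)=\mathbb E\,e^{\mathbf i\omega X},\qquad G(\omega)=\sum_i\sin^2(\omega v_i/2),\qquad m=\sum_i\min(1,v_i^2).$$
Since $X$ differs from $v^\top s(R)/2$ by a constant, Theorem 1 gives
$$|\psi(\omega)|^2\,G(\omega)\le4N/n=4m/D. \tag{11}$$

We claim that, for $\beta>0$ and $y\neq0$,
$$\int_{-1}^1\exp\Big(-\beta\,\frac{\sin^2(\omega y/2)}{\min(1,y^2)}\Big)d\omega\le\frac8{\sqrt\beta}. \tag{12}$$
We use $|\sin\zeta|\ge2|\zeta|/\pi$ for $|\zeta|\le\pi/2$. If $|y|\le1$, the integral is at most $\int_{\mathbb R}e^{-\beta\omega^2/\pi^2}d\omega=\pi^{3/2}/\sqrt\beta$. If $|y|>1$, substitute $\zeta=\omega|y|/2$. The new range is covered by at most $|y|/\pi+1$ periods, each contributing at most $\pi^{3/2}/(2\sqrt\beta)$. Including the Jacobian $2/|y|$, the integral is at most $(1+1/\pi)\pi^{3/2}/\sqrt\beta$. This proves (12).

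Apply Jensen's inequality with weights $\min(1,v_i^2)/m$ over the nonzero $v_i$. Together with (12), it gives
$$\int_{-1}^1e^{-\beta G(\omega)/m}d\omega\le8/\sqrt\beta .$$
For $\rho>0$, take $\beta=D\rho^2/4$. By (11), $|\psi(\omega)|>\rho$ implies $\beta G(\omega)/m\le1$. Therefore
$$\operatorname{meas}\{\omega\in[-1,1]:|\psi(\omega)|>\rho\}\le\min\Big(2,\frac{44}{\rho\sqrt D}\Big),$$
where we used $16e<44$. Integrating over $\rho\in(0,1)$ against $d\rho$ and against $2\rho\,d\rho$ yields
$$\int_{-1}^1|\psi|\le\frac{44\ln(e+\sqrt D)}{\sqrt D},\qquad\int_{-1}^1|\psi|^2\le\frac{88}{\sqrt D}.$$

The Fejér kernel
$$\int_{-1}^1(1-|\omega|)e^{\mathbf i\omega y}d\omega=\frac{2(1-\cos y)}{y^2}$$
is nonnegative, and is at least $11/12$ for $|y|\le1$. Hence every real random variable $Z$ satisfies
$$\Pr(|Z|\le1)\le\frac{12}{11}\int_{-1}^1|\mathbb E\,e^{\mathbf i\omega Z}|\,d\omega .$$
Taking $Z=X-y$ and $Z=X-X'$ gives the two bounds. ∎

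## Appendix II. Proofs of Theorems 3 and 4

### A. Convergence of the Resolved Weights

Define, for steps and ReLUs respectively,
$$Q(v)=\sum_{R\in\mathcal V}(v^\top\phi(R))^2,\qquad Q(v)=\sum_{R\in\mathcal V}\Big\|\sum_{i\in S_R}v_i\bar w_i\Big\|^2 .$$
In both cases $Q$ is a positive semidefinite form with kernel $\mathcal N$. By (2) or (3),
$$\delta\,Q(v)\le\int_\tau^{\tau+T}(v^\top\phi(x_t))^2dt. \tag{13}$$

Under the hypotheses of either theorem, $\|\phi(x_t)\|\le\Phi$ for some constant $\Phi$. Put $y_t=\phi(x_t)^\top\tilde\theta_t$. Along (1), the derivative of $\tilde\theta_t^\top\Gamma^{-1}\tilde\theta_t$ is $-2y_t^2$ almost everywhere, so $y$ is square integrable. For $t\in[\tau,\tau+T]$, integrating (1) gives
$$|\phi(x_t)^\top\tilde\theta_\tau|\le|y_t|+\|\Gamma\|\Phi^2\int_\tau^{\tau+T}|y_{t'}|\,dt'.$$
The right side tends to zero in $L^2[\tau,\tau+T]$ as $\tau\to\infty$. By (13), $Q(\tilde\theta_\tau)\to0$. So the distance from $\tilde\theta_\tau$ to $\mathcal N$ tends to zero, and $\tilde\theta_{\tau,i}\to0$ for every $i\notin U$.

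### B. Proof of Theorem 3

Take $C=1200^2$. The function $\ln(e+y)/y$ decreases for $y>0$. At $y=1200\ln(2/p)/p$ we have
$$\ln(e+y)\le\ln(e+1200)+2\ln(2/p)\le12.5\ln(2/p).$$
So the first bound of Theorem 2 is at most $p/2$ whenever $D\ge nu/N$.

Inequality (4) is trivial if $v$ has at most $u$ nonzero entries. Otherwise, by continuity, there is an $\varepsilon>0$ with $\sum_i\min(1,v_i^2/\varepsilon^2)=u$. At most $u$ entries satisfy $|v_i|\ge\varepsilon$, and the squares of the others sum to at most $u\varepsilon^2$. Thus $\operatorname{dist}_u(v)^2\le u\varepsilon^2$.

By Theorem 2, at most $pr_n/2=|\mathcal V|/2$ regions satisfy $|v^\top\phi(R)|\le\varepsilon$. Therefore $Q(v)\ge|\mathcal V|\varepsilon^2/2$, and (13) gives (4).

Now suppose $U\ne\emptyset$, and let $v\in\mathcal N$ have support $U$. Then $\Pr(X=0)\ge p$. With $\varepsilon=\min_{i\in U}|v_i|$ we have $D=n|U|/N$, so $|U|\ge u$ would give $p\le p/2$. Hence $|U|<u$.

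If $p>1/2$, the same $v$ satisfies $|\psi(\omega)|\ge2p-1$ for all $\omega$. By Theorem 1, $G(\omega)\le4N/(n(2p-1)^2)$ for all $\omega$. The mean of $G$ over $[0,M]$ tends to $|U|/2$ as $M\to\infty$, which gives the last claim. ∎

### C. Proof of Theorem 4

We use a sphere-packing argument, as in coding theory. Iterating Lemma 1 gives a bijection $R\mapsto B(R)$ from $\mathcal R$ to the subsets of $[N]$ of size at most $n$. The closure of $R$ contains a point where exactly the $\ell_i$ with $i\in B(R)$ vanish. Their normals are independent, so reversing the signs of $R$ on any $A\subset B(R)$ gives a region $R^A$.

Let $v\in\mathcal N$ have support $U$, and put $k(R)=|B(R)\cap U|$. Consider the pairs $(R,A)$ with $R\in\mathcal V$, $A\subset B(R)\cap U$ and $|A|\le k(R)/2$. Each $R\in\mathcal V$ occurs in at least $2^{k(R)-1}$ pairs.

The map $(R,A)\mapsto R^A$ is injective. Indeed, suppose $R^A=(R')^{A'}$. Then $R$ and $R'$ differ exactly on $A\triangle A'$, a subset of $U$ of size at most $n$. Subtracting the relations $\sum_{i\in S_R}v_i\bar w_i=0$ and $\sum_{i\in S_{R'}}v_i\bar w_i=0$ gives
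$$\sum_{i\in A\triangle A'}\pm v_i\bar w_i=0.$$
General position forces $A=A'$, and so $R=R'$.

It follows that $\sum_{R\in\mathcal V}2^{k(R)}\le2r_n$. By Cauchy–Schwarz,
$$p^2\le\frac1{r_n^2}\sum_{R\in\mathcal V}2^{k(R)}\sum_{R\in\mathcal R}2^{-k(R)}\le2\,\mathbb E\,2^{-|B\cap U|},$$
where $B$ is uniform among the subsets of size at most $n$.

Put $\beta=1-|U|/(2N)$. This is the mean of the $N$ numbers equal to $1/2$ on $U$ and to $1$ elsewhere. Maclaurin's inequality for these numbers gives $\mathbb E\big[2^{-|B\cap U|}\,\big|\,|B|=j\big]\le\beta^j$. Since $\binom Nj/\binom nj$ is nondecreasing for $0\le j\le n$, the size $|B|$ stochastically dominates a Binomial$(n,1/2)$ variable. Hence
$$p^2\le2\Big(\frac{1+\beta}2\Big)^n\le2e^{-n|U|/(4N)},$$
which is the bound on $|U|$.

Under the additional hypotheses, $|U|\le n+1$. Suppose $i\in U$, and choose $R\in\mathcal V$ on which neuron $i$ is active. Then $\sum_{j\in S_R\cap U}v_j\bar w_j=0$ is a nontrivial relation among at most $n+1$ of the $\bar w_j$, which is impossible. So $\mathcal N=\{0\}$ and $Q$ is positive definite. Now (13) gives $\alpha_1$, and we may take $\alpha_2=T\Phi^2$. ∎

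## Appendix III. Proof of Theorem 5

We use a standard counting fact. If $O$ is open and convex and $I\subset[N]$, then the hyperplanes indexed by $I$ cut $O$ into
$$|\{J\subset I:\ L_J\cap O\neq\emptyset\}|$$
pieces. This follows by induction on $|I|$: a new hyperplane adds one piece for each piece into which the earlier hyperplanes cut its intersection with $O$.

We prove (6) by comparing coefficients.

*Squares.* The coefficients of $v_0^2$ agree because $r_n=r_{n-1}+\binom Nn$. Those of $v_i^2$ agree because $r_n=r_{n-1}+\binom{N-1}n+\binom{N-1}{n-1}$.

*The term $v_0v_i$.* Apply the counting fact to the two open sides of hyperplane $i$, with $I=[N]-i$, and subtract. A flat $L_J$ of positive dimension with $i\notin J$ meets both sides and cancels. Thus
$$\sum_Rs_i(R)=\sum_Bs_i(x_B).$$

*The term $v_iv_j$, $i\neq j$.* Apply the counting fact to the four open quadrants of $\ell_i$ and $\ell_j$, with $I=[N]\setminus\{i,j\}$, and weight each quadrant by $s_is_j$.

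- A flat of dimension at least two meets all four quadrants and contributes zero.
- A line $L_J$ meets three quadrants. Its two unbounded parts have $s_is_j=\operatorname{sgn}(w_i^\top\xi_J)\operatorname{sgn}(w_j^\top\xi_J)$, and its middle part has the opposite sign.
- A vertex contributes its own value of $s_is_j$.

Therefore
$$\sum_Rs_i(R)s_j(R)=\sum_Bs_i(x_B)s_j(x_B)+\sum_J\operatorname{sgn}(w_i^\top\xi_J)\operatorname{sgn}(w_j^\top\xi_J).$$
Sets $B$ and $J$ containing $i$ or $j$ contribute zero on the right, so these sums may run over all sets. This proves (6).

Finally, take $v_0=\sum_iv_i$, so that $v_0+v^\top s(R)=2v^\top\phi(R)$. Dropping nonnegative terms from (6) gives
$$4\sum_R(v^\top\phi(R))^2\ge r_{n-1}\|v\|^2,$$
which is (5). The value of $\alpha_1$ follows from (13), and that of $\alpha_2$ from $\|\phi\|^2\le N$. ∎
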